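# The position value of large networks: a formula along the giant component

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Position value; Communication situation; Multilinear extension; Giant component; Ranking

## Abstract

In this paper, we determine the position value asymptotically on a broad class of large networks. The minimum degree must exceed a large power of $\ln n$, cuts between large sets must exceed the minimum degree by such a factor, and the adjacency matrix must have an approximate eigenvector with comparable positive entries. On these networks, the position value of every zero-normalized game with nonnegative dividends equals a one-dimensional integral, up to a total error that is a small fraction of the worth of the grand coalition. The integral follows the growth of the giant component and spreads marginal contributions through a Katz–Bonacich matrix. With an explicit correction for small coalitions, the formula extends to all convex games, and to the additive weighted connectivity game when link strengths are at least one and enough disjoint links have the largest strength. For nonnegative dividends, it gives a deterministic algorithm that uses a nearly linear number of operations, given the gradient of the multilinear extension. If the network is also regular, the formula is Owen's diagonal formula filtered through personalized PageRank. By contrast, the Myerson value of a convex game on these networks is approximately its Shapley value.

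## 1. Introduction

In this paper, we ask what the position value measures when the network is large. This value, due to Meessen (1988) and Borm et al. (1992), treats the links as players, computes their Shapley value, and divides the payoff of each link between its endpoints. On cycle-free networks it can be written in terms of degrees (Borm et al., 1992). On general networks it has an axiomatic characterization (Slikker, 2005), which does not reveal which nodes it favours.

Algaba and Saavedra-Nieves (2024) proposed the position value as a centrality measure that ranks nodes and links together. They estimated it by sampling orders of the links, following Castro et al. (2009), and compared the rankings empirically with classical centralities and with the value of Myerson (1977). They argued that the position value incorporates the degree, and that it reflects the topology even when the Myerson value does not. Their work leaves two questions. How does the position value depend on the game and on the network? Can it be obtained without working with a game that has one player per link?

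An efficient exact method is unlikely to exist. Aziz et al. (2009) proved that the link values are #P-hard to compute for the unanimity game of the grand coalition, and asked about the node rankings that they induce. Intractability is the rule for game-theoretic centralities based on connectivity (Tarkowski et al., 2018). For related games, there are exact algorithms on networks of low treewidth (van der Zanden et al., 2022) and exact expressions through chromatic and Tutte polynomials (Loebl, 2026). For games without a network, the classical tool is the diagonal formula (Owen, 1972; Aumann & Shapley, 1974), which integrates marginal contributions along uniformly growing coalitions. We know of no counterpart for the position value that is expressed in terms of the original game.

We provide such a counterpart for the *admissible* networks of Definition 3.2. These have at least polylogarithmic minimum degree, no narrow bottleneck, and an approximate eigenvector with comparable positive entries. They need not be random, dense, regular or expanding. Our main result, Theorem 3.3, approximates the whole vector of link values, uniformly over all convex games and with no assumption that the players are individually negligible. It covers the grand coalition connectivity game of Algaba and Saavedra-Nieves (2024) and, under a condition on the link strengths, their additive weighted connectivity game. On admissible networks we also obtain the following.

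- For nonnegative dividends, all node and link values can be approximated in total error without sampling (Corollary 4.4).
- If in addition the network is regular, the position value is obtained by moving the marginal contributions of the Shapley value along random walks. For games generated by traffic between pairs, exactly one quarter of each Shapley payoff is left in place in the limit (Corollary 5.1).
- The grand coalition connectivity game rewards the nodes of *lowest* degree and their neighbours (Corollary 5.3).
- The Myerson value of a convex game is approximately its Shapley value, so it does not reflect the network at all (Proposition 5.4).

Several ideas come from random graph theory. The fixed-point equation and the dual branching process are those of Bollobás et al. (2007), applied to dense graphs by Bollobás et al. (2010). Sums over small trees were used for the length of random minimum spanning trees by Frieze (1985) and Beveridge et al. (1998); see also Hladký and Viswanathan (2023). That problem is closely related to the single game $v(S)=|S|-1$. We also use the threshold construction of Sellke (1983), the sprinkling method of Ajtai et al. (1982), and the cut-counting theorem of Karger and Stein (1996). The size of the giant component is not enough for our purpose, because a game may depend on exactly who belongs to it. The main technical step, Proposition 4.2, therefore compares its node set with a coalition of independent members.

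Section 2 fixes the notation. Section 3 presents the formula and the main theorem, and Section 4 contains the proof and the algorithm. Section 5 derives the consequences for rankings, and Section 6 discusses the limits of the results.

## 2. Preliminaries

### 2.1. On TU games and multilinear extensions

A *TU game* on $N=\{1,\dots,n\}$ is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It has a unique expansion $v=\sum_{T\ne\emptyset}c_Tu_T$, where $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. The numbers $c_T$ are its *dividends*. The game is *zero-normalized* if $v(\{x\})=0$ for all $x$.

Write $D_xv(S)=v(S\cup\{x\})-v(S)$ for $x\notin S$. The game is *convex* if each $D_xv$ is nondecreasing in $S$. Games with nonnegative dividends are convex. Zero-normalized convex games are nonnegative, monotone and superadditive.

The *multilinear extension* of a game $u$ is $f(\theta)=\mathbb E\,u(Y)$, where $Y$ contains each $x$ independently with probability $\theta_x$. We write $g=\nabla f$, so that $g_x(\theta)=\mathbb E\,D_xu(Y\setminus\{x\})$. Owen (1972) showed that the Shapley value is

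$$Sh(N,u)=\int_0^1g(z\mathbf 1)\,dz. \tag{1}$$

If $u$ is monotone and convex, then $g_x$ is nondecreasing with values in $[0,u(N)]$, and $f(z\mathbf 1)\le z\,u(N)$.

### 2.2. On communication situations and the position value

A *communication situation* $(N,v,L)$ consists of a game and a simple graph $(N,L)$, which we take to be connected. Let $A$ be its adjacency matrix, $d_x$ the degree of $x$, and $\delta$ and $\Delta$ the minimum and maximum degrees.

The *link game* $r^L$ assigns to $E\subseteq L$ the sum of $v(C)$ over the components $C$ of $(N,E)$. Write $Sh_{ij}$ for the Shapley value of link $ij$ in this game. The *position value* is

$$\pi_i(N,v,L)=\frac12\sum_{j:\,ij\in L}Sh_{ij}.$$

**Throughout, $v$ is zero-normalized**, so the link values add up to $v(N)$. This loses nothing. Under the convention $r^L(\emptyset)=0$ of Algaba and Saavedra-Nieves (2024), undoing the normalization adds $\sum_xv(\{x\})/|L|$ to every link.

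The *grand coalition connectivity game* corresponds to $v=u_N$. The *additive weighted connectivity game* has node weights $w_x\ge0$ and link strengths $k_{xy}$. After normalization, a connected coalition with at least two members is worth

$$v(S)=w(S)\Big(\max_{xy\in L:\ x,y\in S}k_{xy}-1\Big),\qquad w(S)=\sum_{x\in S}w_x. \tag{2}$$

Let the links arrive at independent exponential times of mean one. *Percolation at time $t$* is the graph of the links that have arrived by then, and $C_i(t)$ is the component, or *cluster*, of $i$. Put $\sigma(S,T)=v(S\cup T)-v(S)-v(T)$. The order of arrival is uniform, so

$$Sh_{ij}=\int_0^\infty\mathbb E\big[\sigma(C_i(t),C_j(t));\ C_i(t)\ne C_j(t)\big]\,dt. \tag{3}$$

The arrival density $e^{-t}$ is included here, because $C_i(t)\ne C_j(t)$ requires $ij$ to be absent.

### 2.3. On probabilistic tools

We use three known results.

*Chernoff bounds.* Let $X$ be a sum of independent variables in $[0,m]$, with mean $\mu$. Then $\mathbb P(X\le(1-a)\mu)\le e^{-a^2\mu/(2m)}$ for $0<a<1$, and $\mathbb P(X\ge2\mu')\le e^{-\mu'/(3m)}$ for $\mu'\ge\mu$.

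*Harris's inequality* (Harris, 1960). Two bounded nonincreasing functions of independent real variables have nonnegative covariance.

*Cut counting* (Karger & Stein, 1996). A weighted graph with at most $n$ vertices and minimum cut weight $W_*>0$ has at most $n^{2k}$ cuts of weight at most $kW_*$, for each integer $k\ge1$. Writing $W$ for the weight of a cut, it follows that

$$\sum_{\text{cuts}}n^{-10W/W_*}=O(n^{-6}). \tag{4}$$

## 3. A giant component approach for the position value

We first define the curve that replaces the diagonal in (1). Let $\psi(z)=1-e^{-z}$. Functions and inequalities apply to vectors coordinatewise. For $t>0$, let $h(t)$ be the largest nonnegative solution of

$$h=tA\psi(h), \tag{5}$$

and put $\theta(t)=\psi(h(t))$. The number $\theta_x(t)$ plays the role of the probability that $x$ belongs to the giant component at time $t$.

The vector $h(t)$ is the decreasing limit of the iteration of (5) started at $(td_x)_x$. It therefore dominates every nonnegative *subsolution* $y\le tA\psi(y)$. In particular it is nondecreasing in $t$, and (5) then gives

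$$h(at)\ge a\,h(t)\qquad(a\ge1). \tag{6}$$

By connectivity, $h(t)$ is either zero or strictly positive. Let $t_c=\inf\{t:h(t)\ne0\}$.

**Proposition 3.1.** *Let $t>t_c$, $B=tA\operatorname{diag}(e^{-h})$ and $\rho=\max_xh_x/(e^{h_x}-1)<1$. Every positive supersolution $y\ge tA\psi(y)$ dominates $h(t)$. Moreover, $Bh\le\rho h$, the matrix*

$$\Phi=\big(\operatorname{diag}(e^h)-tA\big)^{-1}=\operatorname{diag}(e^{-h})\sum_{k\ge0}B^k$$

*is symmetric and nonnegative, and $h$ is smooth, with $th'=(I-B)^{-1}h$ and $\theta'=\Phi A\theta$.*

**Proof.** Suppose $a=\max_xh_x/y_x>1$. Strict concavity gives $h\le tA\psi(ay)<a\,tA\psi(y)\le ay$, a contradiction. In particular, $h(t)$ is the only positive solution of (5).

Since $h_xe^{-h_x}\le\rho\theta_x$, we have $Bh\le\rho\,tA\theta=\rho h$. Hence the series converges and $I-B$ is invertible. The implicit function theorem and uniqueness give smoothness. The derivatives follow by differentiating (5). □

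For a game $u$ with gradient $g$, put $b(t)=\Phi(t)\,g(\theta(t))$. This is a centrality of the type of Katz (1953) and Bonacich (1987): it sums marginal contributions over walks, with attenuation depending on the nodes visited. The *giant term* of link $ij$ is

$$\boxed{\ \Gamma_{ij}(u)=\int_{t_c}^\infty\big(b_i(t)\,\theta_j(t)+b_j(t)\,\theta_i(t)\big)\,dt.\ } \tag{7}$$

Informally, $b_i\theta_j$ is the gain from attaching the small cluster of $i$ to the giant component through $j$. By Proposition 3.1,

$$\sum_{ij\in L}(b_i\theta_j+b_j\theta_i)=g^{\top}\Phi A\theta=\frac{d}{dt}f(\theta(t)). \tag{8}$$

A correction is needed when small coalitions have substantial worth. For a tree $\tau$ contained in the network, we also write $\tau$ for its node set, and put

$$p_t(\tau)=t^{|\tau|-1}\exp\Big(-t\sum_{x\in\tau}d_x\Big).$$

Given a cutoff $K$, the *local term* is

$$\Lambda_{ij}(v)=\int_0^\infty\Big[\sum_{\tau\ni i,\ \tau'\ni j}p_t(\tau)p_t(\tau')\sigma(\tau,\tau')-\theta_j\sum_{\tau\ni i}p_t(\tau)v(\tau)-\theta_i\sum_{\tau\ni j}p_t(\tau)v(\tau)\Big]dt. \tag{9}$$

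The first sum is over disjoint trees with $|\tau|+|\tau'|\le K$. The others are over trees with $|\tau|\le K$.

**Definition 3.2.** Let $R\ge1$, $0<\varepsilon<1$ and $Q=\lceil R\ln n/\varepsilon\rceil$. A network is *$(R,\varepsilon)$-admissible* if:

- **(N1)** there are $\lambda>0$ and $\varphi\in[1,R]^N$ with $\lambda\varphi\le A\varphi\le(1+\varepsilon/R)\lambda\varphi$;
- **(N2)** $\delta\ge Q^{110}$, and every cut with at least $\delta/2$ nodes on each side has at least $Q^{110}\delta$ links.

**Theorem 3.3.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let the network be $(R,\varepsilon)$-admissible with $\varepsilon\le\varepsilon_0$, let $K=Q^{15}$, and let $v$ be zero-normalized. Then*

$$\sum_{ij\in L}\big|Sh_{ij}-\widehat{Sh}_{ij}\big|\le C\varepsilon\,v(N)$$

*in each of the following cases.*

*(a) The dividends of $v$ are nonnegative, and $\widehat{Sh}=\Gamma(v)$.*

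*(b) The game $v$ is convex, and $\widehat{Sh}=\Gamma(v)+\Lambda(v)$.*

*(c) The game $v$ is given by (2), all strengths are at least $1$, and at least $2K$ pairwise disjoint links have the largest strength $k^*$. Here $\widehat{Sh}=\Gamma(u)+\Lambda(v)$ with $u(S)=(k^*-1)w(S)$.*

*Consequently, $\hat\pi_i=\frac12\sum_{j:\,ij\in L}\widehat{Sh}_{ij}$ satisfies $\|\pi-\hat\pi\|_1\le C\varepsilon\,v(N)$.*

The last bound holds for any fixed division of each link between its endpoints, and thus for the weighted position value. By linearity, (a) also shows that $\Gamma(v)$ has total error at most $C\varepsilon\sum_T|c_T|$ for every zero-normalized game.

**Example 3.4.** For fixed $\varepsilon$ and large $n$, the following networks are admissible with a constant $R$.

1. Networks satisfying (N2) with $R=1$ and $\Delta\le(1+\varepsilon)\delta$. Take $\varphi=\mathbf 1$. Note that (N2) does not require a cut to grow with the size of its sides, so it is much weaker than expansion.
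2. Networks with $\delta\ge(\frac12+a)n$, for fixed $a>0$. The entries of $A^2$ lie in $[2an,n]$, so the Perron vector gives (N1) with $R=1/(2a)$. Every set $S$ with $|S|\le n/2$ has at least $an|S|$ outgoing links, which gives (N2).
3. With probability tending to one, networks with independent links whose probabilities lie in $[p,Rp]$, where $np\ge(\ln n)^{111}$. Take for $\varphi$ the Perron vector of $\mathbb EA$, and apply Chernoff bounds to $A\varphi$ and to the cuts. This includes stochastic block models with comparable link probabilities.

## 4. Approximating the position value

The plan is to bound every $Sh_{ij}$ from below, and to show that the lower bounds add up to almost $v(N)$. Efficiency then bounds the total error.

In this section the assumptions of Theorem 3.3 hold, $\varepsilon_0$ is sufficiently small, and implied constants are absolute. Put $u=v$ in cases (a) and (b). In all cases $u$ is monotone and convex, with $u(N)=v(N)$, and $f,g$ refer to $u$. The case $v(N)=0$ is trivial, so we scale to $v(N)=1$. We use $Q\ge\ln n/\varepsilon$ and $n>Q^{110}$ freely, and set

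$$t_0=\frac{1+\varepsilon/R}{\lambda},\qquad t_1=\frac{1+2R\ln n}{\lambda},\qquad \beta=Q^{-18},\qquad M=Q^{63}.$$

**Proposition 4.1.** *We have $\lambda/R\le\delta\le\Delta\le2R\lambda$, and*

$$(t\lambda-1)/R\le h_x(t)\le6R(t\lambda-1)\qquad(t\ge t_0). \tag{10}$$

*For $t\in[t_0,2t_1]$ and all $x,y$,*

$$\begin{gathered}Q^{-2}\le\theta_x\le h_x\le t\Delta\le Q^2,\qquad t\delta\ge Q^{-1},\qquad h_y\le Q^2h_x,\\ (1-\rho)^{-1}\le Q^2,\qquad h_x\le th_x'\le Q^2h_x.\end{gathered} \tag{11}$$

*Furthermore, $f(\theta(t_1))-f(\theta(t_0))\ge1-7\varepsilon$. Finally, after deleting at most $K$ nodes, every cut with at least $M$ nodes on each side has at least $M\delta/4$ links.*

**Proof.** The degree bounds follow from $d_x\le(A\varphi)_x\le Rd_x$. Put $c=t\lambda\ge1+\varepsilon/R$. We have

$$\frac z{1+z}\le\psi(z)\le\frac z{1+z/2},\qquad 1+3(c-1)\ge(1+\varepsilon/R)c.$$

Thus $(c-1)\varphi/R$ is a subsolution and $6(c-1)\varphi$ is a supersolution, proving (10).

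On $[t_0,2t_1]$ it follows that $h_x\ge\varepsilon/R^2$, $h_y\le6R^2h_x$, $t\delta\ge1/R$ and $t\Delta\le12R^2\ln n$. Also $(1-\rho)^{-1}\le1+2/\min_xh_x$. With Proposition 3.1, these give (11).

By (10), $f(\theta(t_0))\le f(6\varepsilon\mathbf 1)\le6\varepsilon$, and $1-f(\theta(t_1))\le\sum_xe^{-h_x(t_1)}\le1/n$.

In the original network, a set $S$ with $M\le|S|<\delta/2$ has at least $M\delta/2$ outgoing links. With (N2), this bound holds for all cuts with at least $M$ nodes on each side. Deleting at most $K$ nodes removes at most $K\Delta\le Q^{17}\delta$ links. □

The next result compares a large cluster with a coalition of independent members. Its error is multiplicative, which matters for games such as $u_N$ whose marginal contributions are rare. For $X\subseteq N$, let $\theta^X$ be $\theta$ with the coordinates in $X$ set to zero.

**Proposition 4.2.** *Let $s\in[t_0,t_1]$, $|X|\le K$ and $j\notin X$. Let $C_j$ be the cluster of $j$ at time $(1+6\beta)s$ in the network with $X$ deleted. Let $Y$ have independent members, with probabilities $\theta^X(s)$. For every nonnegative nondecreasing function $F$ on the subsets of $N\setminus X$,*

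$$\mathbb E\big[F(C_j);\,|C_j|>K\big]\ge(1-O(\varepsilon))\,\theta_j(s)\,\mathbb EF(Y).$$

**Proof.** All nodes and sets in this proof lie in $N\setminus X$, while $d_x$, $h=h(s)$ and $\theta=\theta(s)$ refer to the original network. Let $d_x(S)$ be the number of neighbours of $x$ in $S$, and put $\omega=Q^{-66}$.

*Step 1: thresholds.* Give the nodes independent exponential thresholds $\xi_x$ of mean one. Call $S$ *$t$-closed* if $\xi_x\le t\,d_x(S)$ implies $x\in S$.

The smallest $t$-closed set containing a set $Z$ has the law of the set of nodes connected to $Z$ at time $t$ (Sellke, 1983). Indeed, process the reached nodes one at a time. By lack of memory, each unreached neighbour of the current node is reached independently with probability $1-e^{-t}$, as in percolation.

Put $Y_a=\{x:\xi_x\le ah_x\}$, so that $Y_1$ has the law of $Y$. The *levels* are the numbers $a=(1+\beta)^{-k}\ge\omega/4$, for integers $k\ge0$. There are fewer than $n$ of them. Let $\mathcal G$ be the event that

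$$s\,d_x(Y_a)\ge(1-2\beta)\,a\,h_x\quad\text{for all nodes }x\text{ and all levels }a.$$

We have $\psi(ah_y)\ge a\theta_y$ and $h_x/s=(A\theta)_x\ge Q^{108}$. Therefore

$$\mathbb E\,d_x(Y_a)\ge a(h_x/s-K)\ge(1-\beta)ah_x/s\ge Q^{42}/8.$$

The Chernoff bound gives $\mathbb P(\mathcal G)\ge1-n^{-3}$.

We claim that, on $\mathcal G$ and for $t\ge(1+4\beta)s$,

$$S\text{ is }t\text{-closed and }d_x(S)\ge\omega d_x/2\text{ for all }x\quad\Longrightarrow\quad S\supseteq Y_1. \tag{12}$$

Since $sd_x\ge h_x$, such a set contains $Y_{\omega/2}$, and hence $Y_a$ for the lowest level $a$. If it contains $Y_a$ for a level $a$, it contains $Y_{(1+\beta)a}$, because $(1+4\beta)(1-2\beta)\ge1+\beta$. Induction proves (12).

*Step 2: large clusters meet every neighbourhood.* Consider percolation at time $(1+4\beta)s$. Call a cluster *large* if it has at least $M$ nodes, and let $U$ be the union of the large clusters. Independently, mark each node with probability $\omega$. Let $V$ be the set of nodes connected to a marked node.

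With probability $1-O(n^{-3})$, every $x$ has at least $\omega d_x/2$ marked neighbours. Step 1 then shows that $\mathbb P(j\in V)\ge\theta_j-O(n^{-3})$. It also shows that, with probability $1-O(n^{-3})$, every $x$ satisfies $d_x(V)\ge(1-2\beta)Q^{-2}d_x$.

Given the percolation, the clusters that are not large contain marks independently, each with probability at most $M\omega=Q^{-3}$. Hence $\mathbb P(j\in V\setminus U)\le Q^{-3}\le\varepsilon\theta_j$. The Chernoff bound with $m=M$ gives $d_x(V\setminus U)\le2Q^{-3}d_x$ for all $x$, with probability $1-O(n^{-3})$. Thus, with probability at least $(1-O(\varepsilon))\theta_j$,

$$j\in U\quad\text{and}\quad d_x(U)\ge Q^{-2}d_x/2\ \text{ for all }x. \tag{13}$$

*Step 3: the large clusters merge.* Fix a percolation satisfying (13), and add two independent percolations, each at time $\beta s$. Unconditionally, the union of the three is a percolation at time $(1+6\beta)s$.

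Label each node of $U$ by its cluster. Each other node that has links to $U$ in the first added percolation chooses one uniformly, and takes the cluster at its other end as its label. These outcomes are independent across nodes. Each node is labelled with probability at least

$$1-e^{-\beta sQ^{-2}\delta/2}\ge q:=Q^{-21}/4.$$

Let $\nu_x$ be the law of the label of $x$, given that it has one.

Form a weighted graph on the large clusters. The weight of a pair is the expected number of links whose ends carry those two labels, when *every* node $x$ independently receives a label with law $\nu_x$. In each such labelling, a cut of this graph induces a cut of the network with at least $M$ nodes on each side. By Proposition 4.1, every cut has weight $W\ge M\delta/4$.

Fix a cut, and return to the actual labels. Let $I_e$ indicate that both ends of link $e$ are labelled, on opposite sides. Then $\sum_e\mathbb EI_e\ge q^2W$. Partition the links greedily into $2\Delta$ matchings. Within a matching, the $I_e$ are independent. By Hölder's inequality and $2\Delta\beta s\le1$, the second added percolation misses all links with $I_e=1$ with probability

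$$\mathbb E\,e^{-\beta s\sum_eI_e}\le\prod_e\big(\mathbb E\,e^{-2\Delta\beta sI_e}\big)^{1/(2\Delta)}\le e^{-\beta sq^2W/2}.$$

Now $\beta sq^2M\delta/8\ge Q^2/128\ge10\ln n$. By (4), with probability $1-O(n^{-6})$ every cut is crossed, and so all large clusters merge.

*Step 4: conclusion.* Let $\mathcal D$ be the event that $d_x(C_j)\ge Q^{-2}d_x/2$ for all $x$. Steps 2 and 3 give $\mathbb P(\mathcal D)\ge(1-O(\varepsilon))\theta_j$.

Realize $C_j$ through the thresholds of Step 1. On $\mathcal D\cap\mathcal G$ we have $|C_j|>K$, and $C_j\supseteq Y_1$ by (12). Both $\mathbf 1_{\mathcal D\cap\mathcal G}$ and $F(Y_1)$ are nonincreasing in the thresholds. Harris's inequality gives

$$\mathbb E[F(C_j);|C_j|>K]\ge\mathbb P(\mathcal D\cap\mathcal G)\,\mathbb EF(Y_1).$$

Since $\mathbb P(\mathcal G^c)\le n^{-3}\le\varepsilon\theta_j$, the result follows. □

We next relate the giant term to small trees. For an ordered pair $(i,j)$ of neighbours, put

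$$a_{ij}(s)=\theta_j\sum_{\substack{\tau\ni i,\ \tau\not\ni j\\|\tau|\le K}}p_s(\tau)\sum_{x\in\tau}g_x(\theta^\tau),\qquad\theta=\theta(s).$$

**Proposition 4.3.** *For all $s>0$ and $x\in N$, we have $\sum_{\tau\ni x}p_s(\tau)\le1-\theta_x(s)$. On $[t_0,t_1]$ we have $0\le a_{ij}\le b_i\theta_j$, and*

$$\sum_{ij\in L}\int_{t_0}^{t_1}(a_{ij}+a_{ji})\,ds\ge1-O(\varepsilon).$$

**Proof.** Consider the branching process in which an individual of type $x$ has independent Poisson$(s)$ numbers of children of each type adjacent to $x$. Its probabilities of surviving successive generations are the iterates of $y\mapsto\psi(sAy)$ from $\mathbf 1$. Its survival probability from $x$ is therefore $\theta_x$.

The probability that the family of $x$ has distinct types and forms the tree $\tau\ni x$ is exactly $p_s(\tau)$. This proves the first claim.

Now let $s\in[t_0,t_1]$. By Poisson thinning, the process conditioned on extinction is again a Poisson branching process, with mean matrix $B$. Write $\mathbb E_x^*$ for its expectation and $\mathcal T$ for its family. Then

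$$\Phi_{xi}=e^{-h_x}\,\mathbb E_x^*[\text{number of individuals of type }i].$$

We pass from $b_i\theta_j=\theta_j\sum_x\Phi_{xi}\,g_x(\theta)$ to $a_{ij}$ by three reductions. By (8) and Proposition 4.1, the initial total over all ordered pairs and over $[t_0,t_1]$ lies between $1-7\varepsilon$ and $1$. It suffices to show that each reduction loses $O(\varepsilon)$.

*First reduction.* Call a family *good* if it has at most $K$ members, all of distinct types, and *bad* otherwise. Keeping only good families replaces $\Phi_{xi}$ by $\sum_{\tau\ni x,i;\,|\tau|\le K}p_s(\tau)$.

Let $m_1,m_2$ be the vectors of first and second moments of $|\mathcal T|$. By $Bh\le\rho h$ and (11), $m_1=(I-B)^{-1}\mathbf 1\le Q^4$. The compound Poisson variance formula gives $m_2=m_1^2+Bm_2$. Applying it first to finitely many generations, we get $m_2\le(I-B)^{-1}m_1^2\le Q^{12}$.

Reveal the children of one individual at a time. While at most $K$ types have been seen, a step repeats a type with probability at most $Ks+\Delta s^2\le2Ks$. Since $s\le Q^{-108}$,

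$$\mathbb E_x^*[|\mathcal T|;\text{ bad}]\le Q^{12}/K+2K^3s\le2Q^{-3}.$$

Recall that $(A\theta)_i=h_i/s\le Q^2h_x/s$ and $\theta_x'\ge e^{-h_x}h_x/s$. The loss at time $s$ is thus at most $2Q^{-1}\sum_xg_x\theta_x'$, whose integral is $O(\varepsilon)$.

*Second reduction.* Discard the terms with $j\in\tau$. For each $i$ and $\tau$, this removes at most $K$ from $(A\theta)_i\ge Q^{108}$. The relative loss is $O(\varepsilon)$.

*Third reduction.* Replace $g_x(\theta)$ by $g_x(\theta^\tau)$. The loss at time $s$ is at most

$$\frac{KQ^2}{s}\sum_xe^{-h_x}\,\mathbb E_x^*\big[g_x(\theta)-g_x(\theta^{\mathcal T});\text{ good}\big]. \tag{14}$$

Take $K$ independent Poisson samples of types, each with intensity $se^{-h_y}$ at every $y\in N$. For $k\le K$, generate the children of the $k$th individual by keeping the adjacent types in the $k$th sample. In a good family, all types other than $x$ occur in these samples.

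The function $g_x$ is multilinear, nondecreasing and independent of coordinate $x$. Hence the expectation in (14) is at most $g_x(\theta)-g_x(\tilde\theta)$, where $\tilde\theta_y=\theta_y\exp(-Kse^{-h_y})$. Put $\gamma=Q^{-30}$. By (6) and (11),

$$1-\tilde\theta_y\le e^{-h_y(s)+Ks}\le e^{-e^{-\gamma}h_y(s)}\le1-\theta_y(e^{-\gamma}s).$$

The total loss is therefore at most $KQ^2J$, where

$$J=\int_{t_0}^{t_1}\sum_xe^{-h_x(s)}\big[g_x(\theta(s))-g_x(\theta(e^{-\gamma}s))\big]\frac{ds}s.$$

Change variables in the subtracted term, discard its part below $t_0$, and use $h_x(e^\gamma s)\le h_x(s)+Q^4\gamma$. This gives

$$J\le Q^4\gamma\int_{t_0}^{t_1}\sum_xe^{-h_x}g_x\,\frac{ds}s+\int_{e^{-\gamma}t_1}^{t_1}\sum_xe^{-h_x}g_x\,\frac{ds}s.$$

The first integral is at most $Q^2$, because $e^{-h_x}/s\le Q^2\theta_x'$. The second is at most $\gamma$, because $g_x\le1$ and $h_x\ge\ln n$ on its range. Thus $KQ^2J\le2Q^{-7}$. □

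**Proof of Theorem 3.3.** For a tree $\tau$ with $|\tau|\le K$, define a function on the subsets of $N\setminus\tau$ by

$$F_\tau(S)=\begin{cases}\sum_{x\in\tau}D_xv(S)&\text{in case (a)},\\[2pt]\big(\sum_{x\in\tau}D_xv(S)-v(\tau)\big)_+&\text{in case (b)},\\[2pt](u(\tau)-v(\tau))\,\mathbf 1[S\text{ spans a link of strength }k^*]&\text{in case (c)}.\end{cases}$$

In each case $F_\tau$ is nonnegative and nondecreasing, and the surplus in (3) is nonnegative. Moreover, $\sigma(\tau,S)\ge F_\tau(S)$ whenever $S$ is connected and linked to $\tau$:

- In (a), $\sigma(\tau,S)$ sums the dividends of all subsets of $\tau\cup S$ that meet both sets, while $F_\tau(S)$ counts only those that meet $\tau$ once.
- In (b), convexity gives $v(S\cup\tau)-v(S)\ge\sum_{x\in\tau}D_xv(S)$.
- In (c), equality holds when the indicator is one.

Let $Y$ have independent members with probabilities $\theta^\tau(s)$, where $s\in[t_0,t_1]$. In cases (b) and (c),

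$$\mathbb EF_\tau(Y)\ge(1-\varepsilon)\Big(\sum_{x\in\tau}g_x(\theta^\tau)-v(\tau)\Big)_+. \tag{15}$$

For (b), this is Jensen's inequality. For (c), at least $K$ disjoint strongest links avoid $\tau$, and $Y$ spans none of them with probability at most $(1-Q^{-4})^K\le\varepsilon$. In case (a), (15) holds with $v(\tau)$ omitted.

Suppose that $\ell$ links have an endpoint in $\tau$. The probability that $\tau$, with exactly its own links, is a component at time $t$ is

$$(e^t-1)^{|\tau|-1}e^{-t\ell}\ge p_t(\tau).$$

Given this event, the remainder is a percolation on the network with $\tau$ deleted. Likewise, two disjoint trees are both components with probability at least $p_t(\tau)p_t(\tau')$. For $t=(1+6\beta)s$ with $s\in[t_0,t_1]$, we also have

$$p_t(\tau)\ge e^{-6\beta KQ^2}p_s(\tau)\ge(1-6\varepsilon)p_s(\tau).$$

In (3), keep only three disjoint kinds of outcomes:

1. Both clusters are trees, with at most $K$ nodes together.
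2. The cluster of $i$ is a tree with at most $K$ nodes, and $|C_j|>K$.
3. The same holds with $i$ and $j$ exchanged.

For the last two kinds, substitute $t=(1+6\beta)s$, restrict to $s\in[t_0,t_1]$, and apply Proposition 4.2 with $X=\tau$, followed by (15). Note that $c(y-z)_+\ge cy-z$ for $y,z\ge0$ and $0\le c\le1$. Since $v(\tau)\ge0$, the subtracted terms can be extended to all the trees and times in (9). For an absolute constant $C_1$, we obtain

$$Sh_{ij}\ge\Lambda_{ij}+\widetilde\Gamma_{ij},\qquad\widetilde\Gamma_{ij}=(1-C_1\varepsilon)\int_{t_0}^{t_1}(a_{ij}+a_{ji})\,ds. \tag{16}$$

In case (a), discard the first kind of outcome. Then (16) holds with $\Lambda$ replaced by zero.

We claim that $\sum_{ij\in L}\Lambda_{ij}\ge0$. Let $H(t)=\sum_{|\tau|\le K}p_t(\tau)v(\tau)$. It vanishes at $0$, by zero-normalization, and at infinity. Deleting one link splits a tree into two trees, so

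$$H'(t)=\sum_{ij\in L}\Big[\sum_{\tau\ni i,\ \tau'\ni j}p_t(\tau)p_t(\tau')v(\tau\cup\tau')-\sum_{\tau\ni i}p_t(\tau)v(\tau)-\sum_{\tau\ni j}p_t(\tau)v(\tau)\Big],$$

with the same ranges as in (9). In the integrand of (9), a term $p_t(\tau)v(\tau)$ with $\tau\ni i$ is subtracted with coefficient at most $\theta_j+\sum_{\tau'\ni j}p_t(\tau')$. This is at most $1$ by Proposition 4.3, and the same holds with $i,j$ exchanged. The integrands of (9) thus add up to at least $H'(t)$, proving the claim.

By Proposition 4.3 and (8), we have $\widetilde\Gamma\le\Gamma$, $\sum\widetilde\Gamma_{ij}\ge1-O(\varepsilon)$ and $\sum\Gamma_{ij}\le1$. Since $\sum Sh_{ij}=1$, (16) gives

$$\|Sh-\Lambda-\Gamma\|_1\le\sum_{ij\in L}\big(Sh_{ij}-\Lambda_{ij}-\widetilde\Gamma_{ij}\big)+\sum_{ij\in L}\big(\Gamma_{ij}-\widetilde\Gamma_{ij}\big)=O(\varepsilon).\qquad\square$$

The giant term can be evaluated quickly. We count real arithmetic operations, including exponentials.

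**Corollary 4.4.** *In case (a) of Theorem 3.3, a deterministic algorithm computes all link values and position values with total error $O(\varepsilon)v(N)$. It uses $|L|\,Q^{O(1)}$ operations and $Q^{O(1)}$ evaluations of $\nabla f$.*

**Proof.** Truncate the series for $\Phi$ at $k=Q^3$. On $[t_0,2t_1]$ this loses a fraction at most $Q^2\rho^{Q^3}\le\varepsilon$ of the total in (8).

Put $\eta=Q^{-8}$ and $s_k=t_0e^{k\eta}$, for $k$ from $1$ to the first index with $s_k\ge t_1$. There are at most $Q^9$ such indices. At each $s_k$, iterate (5) $Q^3$ times from $(s_kd_x)_x$. Since $\psi(ah_x)\le a^\rho\psi(h_x)$ for $a\ge1$, each iteration multiplies the largest logarithmic ratio to $h(s_k)$ by at most $\rho$. The result $\tilde h_k$ therefore satisfies

$$h(s_k)\le\tilde h_k\le e^\eta h(s_k)\le h(s_{k+1}).$$

Evaluate the truncated integrand of (7) at $(s_k,\tilde h_k)$, multiply by $\eta s_k$, and sum over $k$. Each term needs one gradient and $O(Q^3)$ multiplications by $A$.

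By (11), the coefficient of each $g_x$ in the truncated integrand varies by a factor $\exp(O(Q^7\eta))=1+O(\varepsilon)$ as $s$ ranges over $[s_{k-1},s_{k+2}]$ and $h$ over $[h(s_{k-1}),h(s_{k+2})]$. Also, $g$ is nondecreasing. Hence the $k$th term is at least $1-O(\varepsilon)$ times the truncated integral over $[s_{k-1},s_k]$, and at most $1+O(\varepsilon)$ times that over $[s_{k+1},s_{k+2}]$.

The output is thus at most $(1+O(\varepsilon))\Gamma$ on each link, and its total is at least $1-O(\varepsilon)$. It is within $O(\varepsilon)$ of $\Gamma$, and Theorem 3.3 applies. □

The gradient takes $O(n)$ operations for $u_N$. The same holds for the messages game $|S|(|S|-1)$ and the conferences game $2^{|S|}-|S|-1$, used for centrality by Gómez et al. (2003).

For comparison, each sampled order credits only one link when $v=u_N$. On a regular admissible network $\Gamma(u_N)$ is uniform, so averaging over sampled orders needs at least $(1-O(\varepsilon))|L|$ orders to reach the same total error on the links.

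## 5. Position value-based rankings in large networks

### 5.1. Regular networks and PageRank

On a regular network, let $P=A/\delta$. The matrix $(1-\rho)(I-\rho P)^{-1}$ is personalized PageRank with damping factor $\rho$ (Page et al., 1999).

**Corollary 5.1.** *Let the network be regular and $(1,\varepsilon)$-admissible, with $\varepsilon\le\varepsilon_0$, and let $v$ have nonnegative dividends. Up to total error $C\varepsilon\,v(N)$, the position value is*

$$\int_0^1\frac{I+P}{2}\,(1-\rho(z))\big(I-\rho(z)P\big)^{-1}g(z\mathbf 1)\,dz,\qquad\rho(z)=-\frac{(1-z)\ln(1-z)}{z}. \tag{17}$$

*If only pairs have nonzero dividends, (17) equals $\sum_{k\ge0}\alpha_kP^k\,Sh(N,v)$. The weights $\alpha_k$ are positive, add up to one, and depend on neither the game nor the network. The first two are $\alpha_0=\frac14$ and $\alpha_1=\frac{11}4-2\zeta(3)\approx0.346$.*

**Proof.** Here $\theta=z\mathbf 1$, where $t\delta z=-\ln(1-z)$. Hence $B=\rho(z)P$ and $z'=\delta z(1-z)/(1-\rho)$. Changing variables in (7),

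$$\Gamma_{ij}=\frac1\delta\int_0^1(y_i+y_j)\,dz,\qquad y=(1-\rho)(I-\rho P)^{-1}g(z\mathbf 1). \tag{18}$$

Summing half of each incident link gives (17).

For a game of pairs, $g(z\mathbf 1)=2z\,Sh(N,v)$. Thus $\alpha_0=\int_0^1z(1-\rho)\,dz$, and $\alpha_k=\int_0^1z(1-\rho^2)\rho^{k-1}dz$ for $k\ge1$. Finally, $\int_0^1z\rho\,dz=\frac14$ and $\int_0^1z\rho^2dz=2\sum_{k\ge3}k^{-3}$. □

Formula (17) differs from (1) only by a stochastic matrix. The damping factor falls from $1$ to $0$ as $z$ grows. Contributions made to small fractions of the population therefore travel far. Those made to nearly complete coalitions are split equally between the contributor and its neighbourhood.

**Example 5.2.** The bound on cuts in (N2) cannot be lowered to $\delta$. Join two cliques of $\delta$ nodes by a perfect matching, and let $v=u_{\{x,y\}}$ with $x,y$ in different cliques. Formula (18) is valid on any connected regular network, and it gives the matching a total of $1/\delta$.

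At time $2/\delta$, however, each clique has a cluster containing more than three quarters of its nodes, with probability tending to one (Erdős & Rényi, 1960). With probability bounded away from zero, these clusters contain $x$ and $y$ and no matching link has arrived. At least half of the matching links then join the two clusters, so the first one to arrive is pivotal with probability at least $1/2$. The true value of the matching is therefore bounded away from zero.

### 5.2. The grand coalition connectivity game

For $u_N$, the formula reduces to an expression in the degrees. Take independent exponential variables with rates $d_1,\dots,d_n$. The probability that the $i$th is the largest is

$$z_i=\int_0^\infty d_ie^{-sd_i}\prod_{y\ne i}(1-e^{-sd_y})\,ds.$$

**Corollary 5.3.** *Fix $R$ and $\varepsilon\le\varepsilon_0$. On all sufficiently large $(R,\varepsilon)$-admissible networks, the link values and position values of $u_N$ are, up to total error $O(\varepsilon)$,*

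$$\frac{z_i}{d_i}+\frac{z_j}{d_j}\qquad\text{and}\qquad\frac{z_i}2+\frac12\sum_{j:\,ij\in L}\frac{z_j}{d_j}.$$

**Proof.** The largest variable lies in $\mathcal I=[\ln n/(2\Delta),\,2\ln n/\delta]$ with probability $1-o(1)$. Put $a=n^{-1/(5R^2)}$ and $t=s/(1-a)$, where $s\in\mathcal I$. By (10), $\theta(t)\ge1-a$ for large $n$. Hence $sd_y\le h_y(t)\le sd_y+o(1)$ uniformly. Since $\Phi_{ii}\ge e^{-h_i}$,

$$b_i(t)\theta_j(t)\ge(1-o(1))\,e^{-sd_i}\prod_{y\ne i}(1-e^{-sd_y}).$$

Integrating over $\mathcal I$ gives a common lower bound, with total $1-o(1)$, for $\Gamma$ and for the vector $(z_i/d_i+z_j/d_j)_{ij\in L}$. Both vectors have total at most one, so their distance is $o(1)$. Now apply Theorem 3.3(a). □

A node of smaller degree has a larger $z_i$. This game therefore locates the weakly attached nodes and those that hold them in the network. Algaba and Saavedra-Nieves (2024) found the same pattern in their football network, where the goalkeeper has the fewest links and ranks first. That network is, however, far too small for the corollary to apply.

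### 5.3. The position value versus the Myerson value

The *Myerson value* is $Sh(N,v^L)$, where $v^L(S)$ sums $v$ over the components of the subgraph induced by $S$. The next proof rests on connectivity under node sampling, for which Censor-Hillel et al. (2017) give sharp general bounds.

**Proposition 5.4.** *On an $(R,\varepsilon)$-admissible network with $\varepsilon\le\varepsilon_0$, every zero-normalized convex game satisfies*

$$\|Sh(N,v^L)-Sh(N,v)\|_1=O(\varepsilon)\,v(N).$$

**Proof.** Scale to $v(N)=1$. Fix $x$ and $z\ge\varepsilon$, and let $S$ contain each node other than $x$ independently with probability $z$. Write $S=S_1\cup S_2$, with independent samples of density at least $\varepsilon/2$.

With probability $1-O(n^{-3})$, every node has at least $M$ neighbours in $S_1$. Every component of $S_1$ then has at least $M$ nodes. Assign each node outside $S_1\cup\{x\}$ to an adjacent component, and contract the resulting classes. By Proposition 4.1, each cut of the contracted graph has $W\ge M\delta/4$ links.

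These links include a matching of size at least $W/(2\Delta)$. The probability that none has both ends in $S_2$ is at most $\exp(-\varepsilon^2W/(8\Delta))$. By (4), both $S$ and $S\cup\{x\}$ are connected with probability $1-O(n^{-3})$.

Superadditivity gives $D_xv^L\ge0$, and $D_xv\le1$. Hence (1) yields

$$Sh_x(N,v^L)\ge\int_\varepsilon^1g_x(z\mathbf 1)\,dz-O(n^{-3}).$$

The omitted parts of (1) total $f(\varepsilon\mathbf 1)\le\varepsilon$, and both values add up to one. □

On admissible networks, this confirms the contrast that Algaba and Saavedra-Nieves (2024) drew between the two values. The Myerson value loses the network, whereas the position value retains it through $\theta$ and $\Phi$.

The formula also limits what is retained. A partition of the nodes is *equitable* if nodes in the same class have equally many neighbours in each class. The matrix $A$ then preserves vectors that are constant on classes, so $\theta$ is constant on classes. If $v(S)$ depends only on $|S|$, the same holds for $g(\theta)$ and $b$. In case (a) of Theorem 3.3, $\hat\pi$ is then constant on classes. For such games, to first order, the position value of a node depends only on its iterated degree information: its degree, the degrees of its neighbours, and so on.

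## 6. Concluding remarks

We have shown that, on admissible networks, the position value has a counterpart of Owen's diagonal formula. The diagonal is replaced by the growth curve of the giant component, and marginal contributions are spread by a Katz–Bonacich matrix. For nonnegative dividends, this replaces the link game by a fixed-point equation and a linear system on the nodes. For general convex games, a sum over small trees must be added.

The result is asymptotic. We have not optimized the exponent in (N2), and it gives no numerical guarantee for networks of practical size. The error is measured in total, so the theorem does not decide the order of nodes with close or very small values. Networks of bounded degree and networks with dominant hubs are not covered, and neither is the additive weighted connectivity game with arbitrary strengths. Example 5.2 shows that narrow bottlenecks require further terms, which would account for mergers between large clusters. Determining these terms is a natural next step.
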